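# Iterated minimum contrast estimators on sieves: Hellinger risk bounds and the optimal number of iterations

Claude

*Autonomous unpublished manuscript*

On a $D$-dimensional sieve of densities, estimators built from robust tests have a squared Hellinger risk bounded by a universal multiple of the squared distance from the truth to the sieve, plus $D/n$. The maximum likelihood estimator does not, because its bias term carries the logarithm of a likelihood ratio. We show that the better bound can be reached by minimizing empirical contrasts, and we determine how many minimizations this takes. When the log-densities range over $[-L,L]$, it is enough to maximize $O(\log L)$ clipped likelihoods in succession, whatever the distribution of the observations. For $M$ arbitrary densities this means $O(\log\log(Mn))$ maximizations. Conversely, no contrast works on all sieves in one step. For schemes which explore the sieve through $m$ minimizations of local contrasts, the best factor in front of the bias term is of order $L^{\Theta(1/m)}$. The order $\log L$ is therefore optimal.

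*Keywords:* Hellinger distance; maximum likelihood estimation; metric dimension; minimum contrast estimators; robustness; search with errors; sieves

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $s$ with respect to a measure $\mu$. Let $S$ be a set of densities (the *sieve*), which need not contain $s$, and write

$$h^2(s,t)=\frac12\int(\sqrt s-\sqrt t)^2\,d\mu,\qquad h(s,S)=\inf_{t\in S}h(s,t).$$

When $S$ has dimension $D$, in a sense involving both $L_2$ and $L_\infty$ coverings, Theorem 3 of Birgé and Massart (1998) shows that the maximum likelihood estimator on $S$ satisfies

$$\mathrm E[h^2(s,\hat s)]\le\kappa\Big[\inf_{t\in S}\big(1+\log\|s/t\|_\infty\big)h^2(s,t)+\mathscr L\,\frac Dn\Big].\tag{1.1}$$

Here $\kappa$ is a numerical constant and $\mathscr L$ depends on the $L_\infty$ structure of the sieve. If the log-densities range over $[-L,L]$, the bias term is multiplied by a factor of order $L$. This factor is of order $\log n$ for classical sieves on $[0,1]$. It grows linearly with the number of coordinates when the observations are long vectors. The bound one would like to have is

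$$\mathrm E[h^2(s,\hat s)]\le\kappa\Big[h^2(s,S)+\frac Dn\Big],\qquad\text{for all }s.\tag{1.2}$$

Estimators satisfying (1.2) do exist. They originate in the work of Le Cam (1973; 1975) and Birgé (1983). Their modern forms are the T-estimators of Birgé (2006) and the $\rho$-estimators of Baraud *et al.* (2017) and Baraud and Birgé (2018). All of them compare the elements of $S$ in pairs, and then solve a problem of the form $\min_{t\in S}\max_{v\in S}$. Birgé and Massart regarded Le Cam's estimators as impractical, and they strengthened his notion of dimension in order to treat *minimum contrast estimators*, which minimize an average $n^{-1}\sum_i\gamma(X_i,t)$ over $S$. This leaves open whether (1.2) is within reach of a statistician whose only means of handling the sieve is to minimize such averages.

We shall prove that it is, and that very few minimizations are required. Our estimator maximizes, $O(\log L)$ times in succession, a criterion

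$$t\mapsto\sum_{i=1}^nF_i\big(\log t(X_i)\big).$$

Each $F_i$ is bounded, non-decreasing and 1-Lipschitz, and is computed from the values at $X_i$ of the preceding maximizers. The last maximizer satisfies (1.2), with exponential deviations. For an arbitrary model of Le Cam dimension $D$, the number of steps is $O(\log D+\log\log n)$.

We also prove that this cannot be done faster. Let $C_m(L)$ be the best factor in front of $h^2(s,S)$ that can be guaranteed with $m$ adaptively chosen local contrasts (the definition is in Section 4.3). Then

$$\tfrac18L^{1/(18m)}\le C_m(L)\le\kappa L^{\kappa/m}.\tag{1.3}$$

Hence $C_m(L)$ stays bounded if and only if $m$ is at least of order $\log L$.

Let us place these results among earlier ones. Sieve maximum likelihood was also studied by Wong and Shen (1995). Kaji (2026) weakens the assumption of bounded likelihood ratios, but some condition relating the truth to the sieve has to remain. Rohatgi *et al.* (2025) study the factor in front of the bias term for sequence models, where it grows with the length of the sequences for the likelihood and stays bounded for $\rho$-estimators. Tournaments can select among $M$ densities with a number of tests proportional to $M$ (see Acharya *et al.* 2018), but they still run through the whole sieve. Compton and Li (2026) obtain fast minimum distance estimators with Hellinger guarantees for particular classes. Baraud and Chen (2020) compute $\rho$-estimators in their experiments by an iterative search, for which we know of no general bound on the number of iterations. As far as we are aware, neither inequality in (1.3) was known, except for the upper bound with $m$ bounded.

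Several of our ingredients are classical. Clipping a likelihood ratio to make it robust is due to Huber (1965). Minimizing a sequence of increasingly severe robust criteria is the idea of graduated non-convexity (Blake and Zisserman 1987). Our reweighting rule belongs to the family introduced by Horstein (1963) and Burnashev and Zigangirov (1974) for searching with unreliable answers; see Rivest *et al.* (1980) for adversarial errors. The new point is that one minimization over the sieve answers $n$ such search questions at once, one for each observation, and that the total error in these answers can be controlled.

Section 2 shows why one minimization is not enough. Section 3 describes the sieves and the estimator, and Section 4 states and illustrates the main results. Section 5 contains the argument behind the upper bound. Section 6 discusses the scope of the results, and the remaining proofs are in Section 7.

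## 2. Motivations

The letters $\kappa,\kappa_1$ stand for numerical constants, and $\kappa$ may change from line to line. Throughout, $L\ge2$ and $n\ge3$ are integers. Let $\mathscr T_L$ be the set of Lebesgue densities on $[0,1]$ which take finitely many values, all in $\{0\}\cup[e^{-L},e^L]$.

One might hope to remove the logarithm from (1.1) by replacing the likelihood with a better contrast. No such contrast exists.

**Proposition 1.** *Let $\gamma$ be any function on $[0,1]\times\mathscr T_L$ such that each $\gamma(\cdot,t)$ is integrable on $\{t>0\}$. There exist $s,t,v\in\mathscr T_L$ with*

$$h^2(s,t)\le1/L,\qquad h^2(s,v)\ge1/7,\qquad\mathrm E_s[\gamma(X_1,v)]\le\mathrm E_s[\gamma(X_1,t)].$$

**Proof.** Cut $[0,1]$ into $L$ equal blocks and draw independently a uniform point $U_j$ in block $j$. To depths $d_1,\dots,d_L\in\{0,\dots,L-1\}$ associate the following density. In block $j$ it equals $2^{d_j}$ on the dyadic subinterval of depth $d_j$ containing $U_j$, and zero elsewhere.

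Let $\theta$ be uniform modulo $L$ and independent of the $U_j$. Define $t$ by the depths $(\theta+j)\bmod L$, define $v$ by the depths $(\theta+j-1)\bmod L$, and define $s$ by the larger of the two depths in each block. Then $s=t$ outside one block, and $h^2(s,v)=(1-1/L)(1-2^{-1/2})\ge1/7$.

The densities $t$ and $v$ have the same distribution, and $\mathrm E[s\mid t]=t$, $\mathrm E[s\mid v]=v$. Therefore

$$\mathrm E\int s\,\gamma(\cdot,t)=\mathrm E\int t\,\gamma(\cdot,t)=\mathrm E\int v\,\gamma(\cdot,v)=\mathrm E\int s\,\gamma(\cdot,v),$$

and some realization has the required property. □

Let us explain informally why several minimizations can do better. Let $t$ be a best approximation of $s$ in $S$, and call $\log t(X_i)$ the *level* of the $i$th observation. Suppose we knew most levels up to a constant. We could then clip each term of the log-likelihood to a window of constant length around its level. A badly modelled observation would have bounded influence, and (1.2) would follow.

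The levels are unknown, and clipping to the whole range $[-L,L]$ gives each observation an influence of order $L$. So we search for the levels. For each $i$ we spread a bounded amount of slope over the places where the level may be, and we maximize the resulting criterion over $S$. The maximizer $v$ has done as well as $t$. Hence, for most $i$, little slope lies between $\log v(X_i)$ and $\log t(X_i)$. This is like one answer in a binary search, and about $\log L$ answers should suffice. The indices for which the answer is wrong change from one step to the next, so the search must correct errors.

## 3. The sieves and the estimator

From now on $X_1,\dots,X_n$ are independent with an arbitrary common distribution $P$, which need not be dominated by $\mu$. The measure $\mu$ is $\sigma$-finite, and $S$ is a finite or countable set of finite-valued probability densities with respect to $\mu$. We write $P_t$ for the distribution with density $t$, $h(P,t)$ for $h(P,P_t)$, and $P_n$ for the empirical measure.

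### 3.1. Two notions of dimension

**Assumption D.** *The number $D\ge1$ satisfies one of the following conditions.*

*(D1) For all $t\in S$ and $y\ge1$, $\ |\{v\in S:h^2(t,v)\le yD/n\}|\le(ey)^D$.*

*(D2) The sets $\{(x,r):r<v(x)\}$, $v\in S$, form a class of Vapnik–Chervonenkis dimension at most $V$, where $1\le V\le n$, and $D=V\log(en/V)$.*

**Examples.**

1. *Finite sieves.* Any set of $M$ densities satisfies (D1) with $D=1+\log M$.

2. *Nets in finite-dimensional models.* Suppose that each Hellinger ball of radius $2\sigma$ in a model $\mathscr S$ can be covered by $2^d$ balls of radius $\sigma$, where $d\ge1$. Put $D=2d$ and $\eta^2=D/n$. Let $S$ be a maximal subset of $\mathscr S$ with mutual distances larger than $\eta$. A ball of radius $\eta\sqrt y$ is covered by at most $(4\sqrt y)^d$ balls of radius $\eta/2$, so (D1) holds. In particular $|S|\le(en)^D$.

3. *Histograms.* Densities on $[0,1]$ which are constant on each of $d$ arbitrary consecutive intervals satisfy (D2) with $V=2d$, if $2d\le n$. Indeed, order $2d$ points by abscissa and group them in consecutive pairs. A subgraph containing only the higher point of each pair would need $d$ jumps.

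### 3.2. Clipped likelihoods

**Definition 1.** *A* slope *of height at most $K$ is a measurable function $w(x,z)$, $z\in\mathbb R$, with values in $[0,1]$ and such that $\int w(x,z)\,dz\le K$ for all $x$. The associated contrast is*

$$\gamma_w(x,v)=-\int_{-\infty}^{\log v(x)}w(x,z)\,dz.$$

*Given a tolerance $\tau>0$, a* minimizer for $w$ *is any $v\in S$ with $P_n\gamma_w(\cdot,v)\le\inf_{u\in S}P_n\gamma_w(\cdot,u)+\tau$.*

These contrasts are bounded, so minimizers exist even when the likelihood is unbounded. They involve no integral with respect to $\mu$.

### 3.3. Construction of the estimator

Let $I=\{-L,\dots,L\}$. For $v\in S$, let $\lambda_v(x)$ be the point of $I$ closest to $\lfloor\log v(x)\rfloor$, with $\lambda_v(x)=-L$ if $v(x)=0$. For $j,j'\in I$, write $\langle j,j'\rangle$ for the set of integers between $j$ and $j'$, both included.

A *stage* has an integer parameter $Q\ge2^{16}$, and transforms a pilot $u\in S$ into a new pilot $u'\in S$. Put

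$$A=Q^2,\qquad r=\Big\lceil\frac{8\log(2L+1)}{\log Q}\Big\rceil,$$

and let $p_1(x,\cdot)$ be the uniform distribution on $I$.

**Search.** For $k=1,\dots,r$, let $v_k$ be a minimizer for

$$w_k(x,z)=\begin{cases}1,&\text{if }|z-\log u(x)|\le5,\\ p_k\big(x,[z-A,z+A]\big),&\text{otherwise.}\end{cases}\tag{3.1}$$

Then define the probability $p_{k+1}(x,\cdot)$ on $I$ by

$$p_{k+1}(x,j)\propto p_k(x,j)\Big[1+Q\,\mathbb 1\big\{p_k\big(x,\langle j,\lambda_{v_k}(x)\rangle\big)\le1/Q\big\}\Big].\tag{3.2}$$

**Refit.** Let $c(x)$ be the $\lceil r/2\rceil$th smallest of $\lambda_{v_1}(x),\dots,\lambda_{v_r}(x)$. Let $u'$ be a minimizer for

$$w'(x,z)=\mathbb 1\{|z-c(x)|\le A+3\}.\tag{3.3}$$

All the slopes in a stage have height at most $3Q^2$, and they need only be evaluated at $x=X_1,\dots,X_n$.

**Definition 2.** *Fix an integer $q\ge2^{16}$. Put $Q_l=q^{2^l}$, and let $J$ be the smallest non-negative integer with $Q_J\ge L$. Take as first pilot a minimizer for $w(x,z)=\mathbb 1_{[-L-3,L]}(z)$. For $l=J,J-1,\dots,0$, run ten consecutive stages with parameter $Q_l$. The last pilot $\hat s$ is the* iterated minimum contrast estimator.

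The construction uses neither $D$ nor the distance from $P$ to $S$.

## 4. Main results and illustrations

### 4.1. An upper bound for the risk

We do not assume that the log-densities are bounded. The part of $t$ which escapes the chosen range is measured by

$$\omega_L(t)=\int t\,\mathbb 1\{|\log t|>L\}\,d\mu.$$

**Theorem 1.** *The estimator $\hat s$ uses at most $\kappa_1(1+\log L/\log q)$ minimizations. Suppose that Assumption D holds. For every $P$, every $t\in S$ and every $x\ge0$, there is an event of probability at least $1-e^{-x}$ on which, however the minimizers are chosen,*

$$h^2(P,\hat s)\le\kappa q^4\Big[h^2(P,t)+\omega_L(t)+\frac{D+x}n+\tau\Big].\tag{4.1}$$

*In particular, with $q=2^{16}$, $\tau=1/n$ and measurable choices of the minimizers, at most $\kappa\log L$ minimizations give*

$$\mathrm E[h^2(P,\hat s)]\le\kappa\inf_{t\in S}\Big[h^2(P,t)+\omega_L(t)+\frac Dn\Big].\tag{4.2}$$

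### 4.2. Applications

We take $q=2^{16}$ and $\tau=1/n$.

1. *Arbitrary finite sieves.* Given $M\ge2$ distributions, let $\mu$ be their average, so that their densities are bounded by $M$. With $L=\lceil\log(Mn)\rceil$ we have $\omega_L(t)\le1/n$. Hence $O(\log\log(Mn))$ minimizations give
$$\mathrm E[h^2(P,\hat s)]\le\kappa\Big[h^2(P,S)+\frac{\log M}n\Big].$$
Nothing is assumed about $P$ or about the candidates.

2. *Models of finite Le Cam dimension.* Apply the same choice of $\mu$ and $L$ to the net of Example 2. Then $L=O(d\log n)$, and $O(\log d+\log\log n)$ minimizations give
$$\mathrm E[h^2(P,\hat s)]\le\kappa\big[h^2(P,\mathscr S)+d/n\big].$$
Both the likelihood ratio and the factor $\mathscr L$ of (1.1) have disappeared.

3. *Irregular histograms.* Let $S$ consist of the histograms on $[0,1]$ with $d\le n/2$ pieces and rational parameters. The likelihood is unbounded on $S$ when $d\ge3$. Let $\mathscr H_N(d)$ be the set of $d$-piece histograms with end-points on the grid of mesh $1/N$, and take $L=\lceil\log(Nn)\rceil$. Then $O(\log\log(Nn))$ minimizations give
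$$\mathrm E[h^2(P,\hat s)]\le\kappa\Big[h^2\big(P,\mathscr H_N(d)\big)+\frac dn\log\frac{en}d\Big].$$
The second term does not depend on $N$, and it matches the lower bound in Proposition 2 of Birgé and Massart (1998).

4. *Conditional models for sequences.* Suppose each observation consists of a covariate and a word of length $\ell$ over an alphabet of size $a\ge2$. Let $S$ be a set of conditional probabilities. These are densities with respect to the product of the design distribution and counting measure, which the estimator does not need to know. With $L=\lceil\ell\log a+\log n\rceil$ we have $\omega_L(t)\le1/n$. The constant in (4.2) is free of $\ell$, and the number of minimizations grows only like $\log\ell$.

### 4.3. A lower bound for the number of minimizations

We return to densities in $\mathscr T_L$.

**Definition 3.** *A contrast is* local *if it has the form*

$$\gamma(x,t)=f\big(x,t(x)\big)+\int_0^1g\big(y,t(y)\big)\,dy,$$

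*where $f(\cdot,u)$ and $g(\cdot,u)$ are integrable for each $u\ge0$. An* $m$-step scheme *assigns a local contrast $\gamma_k$ to each sequence $(v_1,\dots,v_{k-1})$ in $\mathscr T_L$, for $1\le k\le m$, and an output density $\hat s$ to each sequence $(v_1,\dots,v_m)$. Given a finite sieve $S\subset\mathscr T_L$ and a bounded density $s$, a* limiting run *is a sequence in which each $v_k$ minimizes $\mathrm E_s[\gamma_k(X_1,\cdot)]$ over $S$.*

Local contrasts include the projection contrast $-2t(x)+\int t^2$, its analogues for other powers, the likelihood truncated from below, and all the contrasts $\gamma_w$. Their dependence on earlier minimizers is unrestricted, and the output need not belong to $S$.

Fix $\tau>0$. By the law of large numbers, a limiting run is almost surely, for $n$ large enough, a sequence of minimizers of the empirical contrasts up to $\tau$. A bound like (4.1) must therefore account for every limiting run.

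**Theorem 2.** *Let $0<\varepsilon\le1/4$ and $L\ge\varepsilon^{-18m}$. For any $m$-step scheme there exist a sieve $S\subset\mathscr T_L$ with at most $m+1$ elements, a density $s\in\mathscr T_L$ and a limiting run such that*

$$h^2(s,S)\le\varepsilon\qquad\text{and}\qquad h^2(s,\hat s)\ge1/8.$$

Let $C_m(L)$ be the infimum of the numbers $C$ for which some $m$-step scheme satisfies $h^2(s,\hat s)\le Ch^2(s,S)$ for all finite $S\subset\mathscr T_L$, all bounded $s$ and all limiting runs.

**Corollary 1.** *The inequalities* (1.3) *hold for all $m\ge1$ and $L\ge2$.*

Both results are proved in Section 7.

## 5. A deterministic argument leading to the exponential bound

The slopes depend on the sample through all the previous minimizers. A union bound over these would multiply $D$ by the number of steps. We avoid this loss by bounding all the contrasts of a given height by one function of the likelihood ratio.

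Fix the sample and $t\in S$, and put $z_i=\log t(X_i)$. Call the index $i$ *regular* if $|z_i|\le L$. For $K\ge1$ and $b\in[-\infty,\infty)$, define

$$\varphi(b)=\big(b\vee(-3)\big)\wedge K,\qquad\psi(b)=\big(2(e^{b/2}-1)\big)\wedge(2K),\qquad\sigma=\psi-\varphi.$$

The function $2(e^{b/2}-1)-b$ is convex and non-negative. It vanishes at $0$, exceeds $1/2$ at $\pm2$, and exceeds $b$ for $b\ge3$. Since also $\psi\ge-2$, we get

$$\sigma\ge0,\qquad\sigma(b)\ge\tfrac12\ \text{ if }|b|>2,\qquad\sigma(b)\ge b\wedge K\ \text{ if }b\ge3.\tag{5.1}$$

Let $\psi_v=\psi(\log(v/t))$ on $\{t>0\}$ and $\psi_v=0$ elsewhere. The only random quantity we shall have to control is

$$R_K=\tau+\sup_{v\in S}\Big[P_n\psi_v+\tfrac12h^2(t,v)\Big]+(K+2)\,P_n\big(|\log t|>L\big).$$

It is non-negative, as one sees by taking $v=t$.

A slope $w$ is said to *cover* a regular index $i$ if $w(X_i,\cdot)=1$ on $[z_i-3,z_i]$. Let $nU(w)$ be the number of regular indices that $w$ does not cover. Let $nB(v)$ be the number of regular indices with $|\log v(X_i)-z_i|>2$. We measure the error of $v$ by

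$$\mathcal E(v)=h^2(t,v)+B(v).$$

**Lemma 1.** *Let $v$ be a minimizer for a slope $w$ of height at most $K$. For regular $i$, put*

$$b_i=\log v(X_i)-z_i,\qquad\ell_i=\int w(X_i,z)\,\mathbb 1\{\log v(X_i)<z<z_i-3\}\,dz.$$

*Then*

$$\frac12h^2(t,v)+\frac1n\sum_{i\text{ regular}}\big[\sigma(b_i)+\ell_i\big]\le R_K+3U(w).\tag{5.2}$$

*In particular,*

$$\mathcal E(v)\le2R_K+6U(w).\tag{5.3}$$

**Proof.** Let $d_i=\gamma_w(X_i,t)-\gamma_w(X_i,v)$, so that $\sum_id_i\ge-n\tau$. We claim that, for regular $i$,

$$d_i\le\varphi(b_i)-\ell_i+3\cdot\mathbb 1\{i\text{ is not covered}\}.$$

There are three cases.

- If $b_i\ge0$, then $d_i\le b_i\wedge K$ and $\ell_i=0$.
- If $-3\le b_i<0$, then $\ell_i=0$ and $d_i\le0$, with $d_i=b_i$ when $i$ is covered.
- If $b_i<-3$, then $d_i=-\ell_i-\int_{z_i-3}^{z_i}w(X_i,z)\,dz$, and the integral equals $3$ when $i$ is covered.

This proves the claim. For an index which is not regular, $d_i\le K\le\psi_v(X_i)+K+2$. Summing over $i$ and writing $\varphi=\psi-\sigma$ gives (5.2). Then (5.3) follows from (5.1). □

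The next lemma concerns the search at one point $x$, which we omit from the notation. It holds for any sequence of answers.

**Lemma 2.** *For each $j\in I$, at most $r/4$ of the indices $k\le r$ satisfy $p_k(\langle j,\lambda_{v_k}\rangle)\le1/Q$.*

**Proof.** The points which receive the factor $1+Q$ in (3.2) have $p_k$-mass at most $1/Q$ on each side of $\lambda_{v_k}$. The normalizing constant in (3.2) is therefore at most $3$. If $j$ receives this factor $N$ times, then

$$1\ge p_{r+1}(j)\ge Q^N3^{-r}(2L+1)^{-1}.$$

Since $3\le Q^{1/8}$ and $2L+1\le Q^{r/8}$, we get $N\le r/4$. □

Together, the two lemmas show that each stage is a contraction.

**Proposition 2.** *If a stage with parameter $Q$ transforms $u$ into $u'$, then*

$$\mathcal E(u')\le3R_{3Q^2}+Q^{-1/2}\mathcal E(u).$$

**Proof.** Put $K=3Q^2$ and $R=R_K$. By (3.1), $w_k$ covers every regular $i$ with $|\log u(X_i)-z_i|\le2$. Hence $U(w_k)\le B(u)$. Let $\xi_{ik}$ be the quantity $\sigma(b_i)+\ell_i$ of Lemma 1 for the pair $(w_k,v_k)$. By (5.2),

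$$\frac1n\sum_{i\text{ regular}}\ \sum_{k=1}^r\xi_{ik}\le r\,[R+3B(u)].\tag{5.4}$$

Consider a regular index $i$ which is not covered by $w'$. Write $j=\lfloor z_i\rfloor\in I$, $\lambda_k=\lambda_{v_k}(X_i)$ and $p_k=p_k(X_i,\cdot)$. By (3.3), $|c(X_i)-j|>A$. Since $c(X_i)$ is a median, $|\lambda_k-j|>A$ for at least $r/2$ values of $k$. By Lemma 2, at least $r/4$ of these also satisfy $p_k(\langle j,\lambda_k\rangle)>1/Q$. We show that $\xi_{ik}\ge Q/2$ for each such $k$.

Suppose first that $\lambda_k\ge j+A+1$. Then $\log v_k(X_i)\ge\lambda_k>z_i+A$, and (5.1) gives $\xi_{ik}\ge A$.

Suppose next that $\lambda_k\le j-A-1$. Then $\log v_k(X_i)<\lambda_k+1$, so

$$\xi_{ik}\ge\int_{\lambda_k+1}^{j-3}p_k([z-A,z+A])\,dz.$$

For each $j'\in\langle j,\lambda_k\rangle$, the interval $[j'-A,j'+A]$ meets $[\lambda_k,j]$ in a set of length at least $A$. It therefore meets $[\lambda_k+1,j-3]$ in a set of length at least $A-4\ge A/2$. Thus $\xi_{ik}\ge A/(2Q)=Q/2$.

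Each uncovered index consequently contributes at least $rQ/8$ to the double sum in (5.4), whence

$$U(w')\le\frac8Q\,[R+3B(u)].$$

By (5.3), $\mathcal E(u')\le(2+48/Q)R+(144/Q)B(u)$. The conclusion follows since $Q\ge2^{16}$. □

It remains to bound $R_K$. This is a standard computation, which we carry out in Section 7.

**Proposition 3.** *Under Assumption D, for all $K\ge1$ and $x\ge0$, with probability at least $1-e^{-x}$,*

$$R_K\le\tau+\kappa K^2\Big[h^2(P,t)+\omega_L(t)+\frac{D+x}n\Big].$$

**Proof of Theorem 1.** The number of minimizations is at most

$$1+10\sum_{l=0}^J\Big(2+\frac{8\log(2L+1)}{2^l\log q}\Big).$$

Since $J\le1+\log L/\log q$, this is at most $\kappa_1(1+\log L/\log q)$.

Write $R^{(l)}=R_{3Q_l^2}$. The first slope covers all regular indices and has height $2L+3\le3Q_J^2$. By (5.3), the first pilot has error at most $2R^{(J)}$. By Proposition 2, ten stages with parameter $Q_l$ turn an error $\mathcal E$ into an error at most $4R^{(l)}+Q_l^{-5}\mathcal E$. Since $\prod_{i<l}Q_i=Q_l/q$, we obtain

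$$h^2(t,\hat s)\le\mathcal E(\hat s)\le5\sum_{l=0}^J(q/Q_l)^5R^{(l)}.$$

Apply Proposition 3 to each $R^{(l)}$, with $x+l+1$ in place of $x$. The exceptional events have total probability at most $e^{-x}$, and they do not depend on the choice of the minimizers. Moreover,

$$\sum_{l\ge0}(q/Q_l)^5Q_l^4\,(l+2)=q^5\sum_{l\ge0}\frac{l+2}{Q_l}\le\kappa q^4.$$

Together with $h^2(P,\hat s)\le2h^2(P,t)+2h^2(t,\hat s)$, this proves (4.1). Integration in $x$ gives (4.2). □

## 6. Conclusion

### 6.1. Why are so few minimizations enough?

A $\rho$-estimator solves a zero-sum game in which both players choose an element of $S$, and minimizing a contrast resembles computing a best response. For general games with $M$ strategies, best responses are of limited use. Hazan and Koren (2016) show that time of order $\sqrt M$, up to logarithmic factors, is still required.

Density estimation has more structure. All that we need to know about the unknown good candidate is one real number at each observation, and only up to a constant. These numbers can be located in parallel. This is why the number of steps depends on the sieve only through the range of its log-densities.

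### 6.2. What is not proved

Theorem 1 counts minimizations and does not bound the cost of each one. The criteria are in general not convex. Under (D1) the sieve is still a net, although (D2) requires no discretization beyond countability. The numerical constants were chosen to shorten the proofs and are far too large to guide an implementation.

Theorem 2 concerns schemes which learn about the sieve and the sample only through their minimizers. It says nothing about algorithms that inspect a particular sieve directly. Proposition 1 applies to all contrasts, but for $m\ge2$ we have treated only local ones, and we do not know whether non-local contrasts can save steps. Finally, the exponents in (1.3) agree only up to a numerical factor.

## 7. Proofs

### 7.1. Proof of Proposition 3

Write $\rho=h(P,t)$, $h_v=h(t,v)$ and $\nu_n=P_n-P$. We have $|\psi_v|\le2K$. On $\{t>0\}$ we also have $\psi_v\le2(\sqrt{v/t}-1)$ and $|\psi_v|\le2|\sqrt{v/t}-1|$. Hence

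$$P_t\psi_v\le-2h_v^2,\qquad P_t\psi_v^2\le8h_v^2.$$

Let $\alpha$ and $\beta$ be the square roots of the densities of $P$ and $P_t$ with respect to a common dominating measure. We use the relations $\alpha^2-\beta^2=(\alpha-\beta)^2+2\beta(\alpha-\beta)$ and $\alpha^2\le2\beta^2+2(\alpha-\beta)^2$. With the Cauchy–Schwarz inequality, they give

$$P\psi_v\le-2h_v^2+4K\rho^2+8\rho h_v,\qquad P\psi_v^2\le16h_v^2+16K^2\rho^2.$$

Since $8\rho h_v\le32\rho^2+h_v^2/2$, it follows that $P\psi_v+P\psi_v^2/32\le-h_v^2+\kappa K^2\rho^2$. Therefore

$$\sup_{v\in S}\big[P_n\psi_v+\tfrac12h_v^2\big]\le Z+\kappa K^2\rho^2,\qquad Z=\sup_{v\in S}\big[\nu_n\psi_v-\tfrac1{32}P\psi_v^2-\tfrac12h_v^2\big].$$

In the same way, the set $E=\{|\log t|>L\}$ satisfies $P(E)\le2\omega_L(t)+4\rho^2$. Since $\mathrm E[\exp(nP_n(E))]\le\exp(2nP(E))$, we have $P_n(E)\le2P(E)+x/n$ with probability at least $1-e^{-x}$. As $D\ge1$, replacing $x$ by $x+\log2$ affects only the constants. It thus suffices to prove that

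$$\mathrm P\big[Z>\kappa K^2(D+x)/n\big]\le e^{-x}.\tag{7.1}$$

*Control of $Z$ under (D1).* We use Bernstein's inequality in the form of Lemma 8 of Birgé and Massart (1998). For each $v$ and $y>0$, with probability at least $1-e^{-y}$,

$$\nu_n\psi_v\le\Big(\frac{2yP\psi_v^2}n\Big)^{1/2}+\frac{2Ky}n\le\frac1{32}P\psi_v^2+(16+2K)\frac yn.$$

Put $a=1/(32+4K)$ and take $y=\xi+anh_v^2$. Then $Z\le(16+2K)\xi/n$ outside an event of probability at most $e^{-\xi}\sum_v\exp(-anh_v^2)$. Group the elements $v$ according to $j-1\le nh_v^2/D<j$. Since $D\ge1$,

$$\sum_{v\in S}e^{-anh_v^2}\le\sum_{j\ge1}\big(ej\,e^{-a(j-1)}\big)^D\le\Big(\sum_{j\ge1}ej\,e^{-a(j-1)}\Big)^D\le(4e/a^2)^D.$$

The choice $\xi=x+D\log(4e/a^2)$ proves (7.1).

*Control of $Z$ under (D2).* We symmetrize with a quadratic offset, as in Liang *et al.* (2015). Put $\delta=1/(64K)$ and $\chi_v=\psi_v+\delta\psi_v^2/2$. Then $Z\le Y=\sup_v[\nu_n\psi_v-\delta P\psi_v^2]$. Let $P_n'$ be the empirical measure of an independent copy of the sample. The expression inside the supremum is the conditional expectation of

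$$(P_n-P_n')\chi_v-\tfrac\delta2(P_n+P_n')\psi_v^2.$$

Let $\epsilon_1,\dots,\epsilon_n$ be independent random signs. By Jensen's inequality, symmetry and the Cauchy–Schwarz inequality,

$$\mathrm E[e^{\delta nY/4}]\le\mathrm E[e^{\delta W/2}],\qquad W=\sup_{v\in S}\sum_{i=1}^n\big[\epsilon_i\chi_v(X_i)-\tfrac\delta2\psi_v^2(X_i)\big].$$

We have $\chi_v^2\le2\psi_v^2$. Hence, for fixed $v$ and a fixed sample, the exponential of $\delta/2$ times this sum has expectation at most $1$.

When $t(x)>0$ and $-2\le r<2K$, the inequality $r<\psi_v(x)$ is equivalent to $t(x)(1+r/2)^2<v(x)$. In all other cases it does not depend on $v$. So the subgraphs of the functions $\psi_v$ also have dimension at most $V$.

Haussler (1995) proved that an $\eta$-separated family of $[0,1]$-valued functions from such a class, in $L_1$ of any probability measure, has at most $e(V+1)(2e/\eta)^V$ elements. The functions $\psi_v$ therefore contain a $(V/n)$-net in $L_1(P_n)$ of cardinality at most

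$$N=e(V+1)\big[2e(2K+2)n/V\big]^V.$$

Each term in $W$ is a 2-Lipschitz function of $\psi_v(X_i)$, so restricting the supremum to the net changes $W$ by at most $2V$. Consequently $\mathrm E[e^{\delta nY/4}]\le Ne^{\delta V}\le e^{\kappa KD}$, and Markov's inequality gives (7.1). □

### 7.2. A splitting lemma

The proof of Theorem 2 builds the sieve while the scheme runs. Each piece of the true density has a level which is only known to lie in some interval. At each step we must produce a candidate which does at least as well as all later ones, without shortening these intervals too much. The next lemma provides it. All its intervals are intervals of integers.

**Lemma 3.** *Let $0<\varepsilon\le1/4$, let $T\ge0$ be an integer and let $\Gamma$ be a real function on $[0,T]$. There exist intervals $I_\alpha=[y_\alpha,y_\alpha+T_\alpha]\subset[0,T]$ and weights $\pi_\alpha\ge0$, for $\alpha=0,1,2$, with $\pi_0=\varepsilon$ and $\pi_1+\pi_2=1-\varepsilon$, such that*

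$$(1-\varepsilon)\sum_{\alpha=0}^2\pi_\alpha\max_{I_\alpha}\Gamma\le\pi_1\Gamma(y_1)+\pi_2\Gamma(y_2),\tag{7.2}$$

$$\sum_{\alpha=0}^2\pi_\alpha\log\frac{1+T}{1+T_\alpha}\le9\log\frac1\varepsilon.\tag{7.3}$$

**Proof.** For $i\ge0$ put $n_i=\lfloor T/(i+2)^2\rfloor$. Then $\sum_in_i\le T$ and $1+T\le(i+2)^2(1+n_i)$. Let $\zeta_0=0$, and let $\zeta_{i+1}$ maximize $\Gamma$ on $H_i=[\zeta_i,\zeta_i+n_i]$. All these intervals lie in $[0,T]$.

Adding a constant to $\Gamma$ does not affect (7.2), so we assume that $\Gamma(\zeta_1)=0$. The sequence $x_i=\Gamma(\zeta_i)$, $i\ge1$, is then non-negative, non-decreasing and eventually constant. Let $k$ be the smallest $i\ge1$ with $x_{i+1}\le(1+\varepsilon/2)x_i$. We take $I_0=H_0$, $I_1=H_1$, $I_2=H_k$ and

$$\pi_2=(1-\varepsilon)\wedge\Big[\frac2\varepsilon\Big(1+\frac\varepsilon2\Big)^{2-k}\Big].$$

Inequality (7.2) now reads $(1-\varepsilon)(\pi_1x_2+\pi_2x_{k+1})\le\pi_2x_k$. Since $(1-\varepsilon)(1+\varepsilon/2)\le1-\varepsilon/2$, it is enough to check that

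$$\pi_1x_2\le\frac\varepsilon2\,\pi_2x_k.$$

This is clear if $\pi_2=1-\varepsilon$, because then $\pi_1=0$. Otherwise $k>2$. The minimality of $k$ gives $x_k\ge(1+\varepsilon/2)^{k-2}x_2$, and the right-hand side is at least $x_2$.

The left-hand side of (7.3) is at most $2\log3+2\pi_2\log(k+2)$. If $k-2\le4/\varepsilon^2$, then $\pi_2\log(k+2)\le\log(8/\varepsilon^2)$. If $k-2>4/\varepsilon^2$, Bernoulli's inequality gives $\pi_2\le4/[\varepsilon^2(k-2)]$. The same bound then follows, because $y\mapsto\log(y+4)/y$ is decreasing. Finally, $2\log(24/\varepsilon^2)\le9\log(1/\varepsilon)$ for $\varepsilon\le1/4$. □

### 7.3. Proof of Theorem 2

We write $|E|$ for the Lebesgue measure of $E$. We shall use the following consequence of Lyapunov's convexity theorem (Rudin 1991, Theorem 5.5). Take finitely many integrable functions on a set $E$ with $|E|>0$, and finitely many numbers $\theta_\alpha>0$ with $\sum\theta_\alpha\le1$. Then there are disjoint sets $E_\alpha\subset E$ with $|E_\alpha|=\theta_\alpha|E|$, on which each function has the same average as on $E$.

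*The construction.* A *cell* is a triple $(E,a,T)$, where $E\subset[0,1/2]$ has positive measure, and $a\ge1$, $T\ge0$ are integers with $a+T\le L$. Its *mass* is $2^a|E|$. A *generation* is a finite family of cells with disjoint sets and total mass $1$. Generation $0$ consists of the single cell $([0,1/2],1,L-1)$.

Suppose we have defined generation $k-1$, candidates $u_1,\dots,u_{k-1}$ and answers $v_1,\dots,v_{k-1}$. The scheme provides a contrast $\gamma_k$, given by functions $f_k$ and $g_k$. After subtracting a term which does not depend on the density, we may assume that $f_k(\cdot,0)=g_k(\cdot,0)=0$.

For each cell $(E,a,T)$ of generation $k-1$, apply Lemma 3 to

$$\Gamma(z)=-\frac1{|E|}\int_E\big[f_k(x,2^{a+z})+2^{-a-z}g_k(x,2^{a+z})\big]\,dx.\tag{7.4}$$

Replace the cell by its *children* $(E_\alpha,a+y_\alpha,T_\alpha)$, one for each $\alpha$ with $\pi_\alpha>0$. The sets $E_\alpha$ are disjoint subsets of $E$ with $|E_\alpha|=\pi_\alpha2^{-y_\alpha}|E|$. They are chosen to preserve the averages of all the functions

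$$f_j(\cdot,2^z),\quad g_j(\cdot,2^z),\qquad j\le k,\quad z=1,\dots,L.\tag{7.5}$$

Child $\alpha$ carries a proportion $\pi_\alpha$ of the mass of its parent. The children form generation $k$. We define

$$u_k=2\varepsilon\mathbb 1_{(1/2,1]}+\sum2^{a+y_\alpha}\mathbb 1_{E_\alpha},$$

where the sum runs over all children with $\alpha\in\{1,2\}$. This is a density, and it belongs to $\mathscr T_L$ since $L\ge1/\varepsilon$.

Let $s_k=\sum2^a\mathbb 1_E$, summed over all cells of generation $k$. We choose $v_k$ to minimize $\mathrm E_{s_k}[\gamma_k(X_1,\cdot)]$ over $\{u_1,\dots,u_k\}$.

After step $m$ the output $\hat s$ is determined. Split each cell of generation $m$ with $T\ge1$ into two halves $E^+$ and $E^-$, preserving the averages of the functions (7.5) for $k=m$. Define $s^\pm$ to be $2^{a+1}\mathbb 1_{E^\pm}$ on these cells, and $s_m$ elsewhere. Let $s$ be whichever of $s^+$ and $s^-$ is farther from $\hat s$.

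Finally, write $s$ as a sum of multiples of indicators, one for each cell of generation $m$. In each of the corresponding sets keep a subset of relative measure $1-\varepsilon$, preserving the same averages. Let $u_{m+1}$ equal $s$ on these subsets, $2\varepsilon$ on $(1/2,1]$, and zero elsewhere. We set $S=\{u_1,\dots,u_{m+1}\}$. Then

$$h^2(s,S)\le h^2(s,u_{m+1})=\varepsilon.$$

*The answers form a limiting run.* Fix $k\le m$. Each $u_j$ with $j\le k$ is constant on every cell of generation $k$. All later subdivisions preserve the masses of these cells and the averages of $f_k(\cdot,2^z)$. Hence

$$\mathrm E_s[\gamma_k(X_1,u_j)]=\mathrm E_{s_k}[\gamma_k(X_1,u_j)],\qquad j\le k.$$

It remains to show that $u_k$ does at least as well as each $u_j$ with $j>k$. The interval $(1/2,1]$ contributes the same amount for all elements of $S$.

Consider a cell $(E,a,T)$ of generation $k-1$, of mass $p$. For $j\ge k$, the restriction of $u_j$ to $E$ is a sum of pieces $2^{a+z}\mathbb 1_{E'}$ with disjoint supports. Let $p'=2^{a+z}|E'|$ be the mass of such a piece. The restriction of $s$ to $E'$ also has mass $p'$. It is a combination of indicators of sets on which, as on $E'$, the functions in (7.4) have the same averages as on $E$. So the piece contributes exactly $-p'\Gamma(z)$ to $\mathrm E_s[\gamma_k(X_1,u_j)]$.

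The contribution of $E$ for $u_k$ is therefore

$$-p\,[\pi_1\Gamma(y_1)+\pi_2\Gamma(y_2)].$$

For $j>k$, the pieces of $u_j$ inside child $\alpha$ have total mass $(1-\varepsilon)\pi_\alpha p$, and their values of $z$ lie in $I_\alpha$. The contribution of $E$ for $u_j$ is thus at least

$$-p\,(1-\varepsilon)\sum_\alpha\pi_\alpha\max_{I_\alpha}\Gamma.$$

By (7.2) this is at least the contribution for $u_k$. Summing over the cells shows that $v_k$ minimizes $\mathrm E_s[\gamma_k(X_1,\cdot)]$ over $S$.

*The output is far from $s$.* Consider the average of $\log(1+T)$ over a generation, weighted by mass. It starts at $\log L$, and by (7.3) it decreases by at most $9\log(1/\varepsilon)$ at each step. Since $L\ge\varepsilon^{-18m}$, it is at least $\frac12\log L$ in generation $m$.

We always have $\log(1+T)\le\log L$. So the cells of generation $m$ with $T\ge1$ have total mass at least $1/2$. On these cells $s^+$ and $s^-$ have disjoint supports, whence $h^2(s^+,s^-)\ge1/2$. By the triangle inequality and the choice of $s$, we get $h^2(s,\hat s)\ge1/8$. □

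### 7.4. Proof of Corollary 1

Sieves with one element show that $C_m(L)\ge1$. This gives the lower bound when $L^{1/(18m)}<4$. Otherwise we apply Theorem 2 with $\varepsilon=L^{-1/(18m)}$.

For the upper bound, note that Definition 2 describes a scheme in the sense of Definition 3, and that its contrasts do not depend on $n$. Also $\omega_L$ vanishes on $\mathscr T_L$. Fix a finite sieve, a bounded density $s$ and a limiting run. For each $\tau>0$, with probability tending to one, the run consists of minimizers in the sense of Definition 1. Apply (4.1) with $x=1$, and let first $n\to\infty$ and then $\tau\to0$. This gives

$$h^2(s,\hat s)\le\kappa q^4h^2(s,S).$$

If $m\ge2\kappa_1$, take $q=2^{16}\vee\lceil L^{2\kappa_1/m}\rceil$. The scheme then has at most $m$ steps, and $C_m(L)\le\kappa L^{8\kappa_1/m}$.

If $m<2\kappa_1$, use the first pilot alone. By (5.3), Proposition 3 with $K=2L+3$ and the same passage to the limit, $C_m(L)\le\kappa L^2\le\kappa L^{4\kappa_1/m}$. □
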